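# Entropy Estimation Uniformly in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ao and Li proved that a truncated nearest-neighbor estimator of entropy on $[0,1]^d$ has bias $O(N^{-1/d})$, provided the density is bounded below and its gradient is bounded in the $\ell_1$ norm. This bound no longer tends to zero once $d$ is of order $\log N$. Under the same assumption, we bound the minimax root-mean-square error with constants that do not depend on $d$. For $d=O(\log N)$ its exact order is $N^{-1/2}+d^{-2}N^{-4/(d+4)}$. For larger $d$ it is of order $1/\log^2(2+N/\log d)$, up to a squared iterated logarithm. In particular, the entropy can be estimated consistently if and only if $\log d=o(N)$, whereas the truncated estimator fails as soon as $d/\log N\to\infty$. The main new tool is a dimension-free $L^2$ bound on the sum of the coordinatewise oscillations of a Lipschitz function.

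## 1. Introduction

The differential entropy of a density $p$,
$$H(p)=-\int p(x)\log p(x)\,dx,$$
is used in goodness-of-fit testing, sensitivity analysis and experimental design. In these applications it usually has to be estimated from $N$ independent samples.

Nonparametric methods are broadly of two types. The first estimates the density and then corrects the plug-in value [8–11]. The second works directly with distances to the $k$ nearest neighbors (k-NN) [2–6]. For both, the known rates have an exponent of order $1/d$ at fixed smoothness. Ao and Li [1] proposed to ease this difficulty by mapping the data toward the uniform distribution on the cube and then applying a truncated k-NN estimator. Their main theorem bounds its bias by a multiple of $L(k/N)^{1/d}$, where $L$ bounds $\|\nabla p\|_1$. Uniformization reduces $L$, but the factor $N^{-1/d}$ is essentially constant when $d\ge\log N$.

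The purpose of this work is to find the best guarantee available under the assumption of [1], jointly in $N$, $d$ and $L$. The method has two ingredients. The first is an approximation theorem: in any dimension, a function with $\|\nabla p\|_1\le L$ is within $7L/K$, in $L^2$, of a Walsh polynomial of degree $K$. The second is a pair of estimators built on this approximation. For fixed $L$, the resulting bounds on the root-mean-square error (RMSE) compare with [1] as follows.

| Dimension | Bias bound of [1] | Minimax RMSE (this paper) |
|---|---|---|
| $d=O(\log N)$ | $N^{-1/d}$ | exact order $N^{-1/2}+d^{-2}N^{-4/(d+4)}$ |
| $\log N\le d\le e^{N^{\beta}}$, $\beta<1$ | constant | between the orders $(\log N)^{-2}$ and $(\log\log N/\log N)^{2}$ |
| $d\ge\log N$ | constant | tends to zero if and only if $\log d=o(N)$ |

The exponent $4/(d+4)$ is classical for fixed $d$. Our contribution is the dependence on the dimension.

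Section 2 recalls the theorem of [1] and related results. Section 3 presents the estimators and the main theorems, with outlines of the proofs. Section 4 gives an example on which the truncated k-NN estimator fails, and Section 5 concludes. Complete proofs are in Appendix A.

## 2. k-NN Based Entropy Estimation

### 2.1. Truncated KL Estimator

Let $X^{(1)},\dots,X^{(N)}$ be i.i.d. with density $p$ on $\mathcal Q=[0,1]^d$. Let $B_i$ be the intersection of $\mathcal Q$ with the smallest closed $\ell_\infty$ ball centered at $X^{(i)}$ that contains $k$ other samples. The truncated Kozachenko–Leonenko (KL) estimator of [1] is
$$\widehat H_{\rm tKL}=\psi(N)-\psi(k)+\frac1N\sum_{i=1}^N\log \operatorname{vol}(B_i),$$
where $\psi$ is the digamma function.

We write $\operatorname{Lip}(f)$ for the Lipschitz constant of $f$ with respect to the $\ell_\infty$ norm. For differentiable $f$ it equals $\sup\|\nabla f\|_1$. The following is therefore the assumption of [1], with $L$ in place of their $C_2$ and without differentiability.

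**Assumption 1.** The density $p$ satisfies:

- (a) $p$ is supported on $\mathcal Q$ and continuous there;
- (b) $p\ge C_1$ on $\mathcal Q$;
- (c) $\operatorname{Lip}(p)\le L$ on $\mathcal Q$.

Theorem 1 of [1] states that
$$\big|\mathbb E\widehat H_{\rm tKL}-H(p)\big|\le \frac{L}{C_1^{1+1/d}}\Big(\frac kN\Big)^{1/d},\qquad \operatorname{Var}\widehat H_{\rm tKL}=O(1/N),\tag{1}$$
where the constant in the variance bound depends on $d$.

### 2.2. Convergence Analysis

For fixed $d$ the problem is well understood. Under suitable smoothness and boundary conditions, the KL estimator has bias $O(N^{-2/d})$ [3, 4]. Weighted versions are efficient for smoothness above $d/2$ [5]. Densities that may vanish are treated in [6, 7]. For Lipschitz densities bounded away from zero, the minimax rate is $N^{-1/2}+N^{-4/(d+4)}$. The lower bound goes back to Birgé and Massart [8], and the rate is attained by correcting a pilot estimate to second or third order [8–11]. We use this correction scheme below. In all these results the constants depend on $d$.

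A separate literature studies functions of many variables. Friedgut [12] showed that Boolean functions of small total influence are close to functions of few coordinates. Austin [13] proved the analogue for $\ell_\infty$-Lipschitz functions on the cube. His theorem is the closest antecedent of this work. It is the qualitative reason why estimation remains possible for large $d$, although it does not give the rates obtained here.

Concentration of the Fourier spectrum on few coefficients was proved by Kelman et al. [14]. For bounded polynomials it follows from Bohnenblust–Hille inequalities [15], whose constants are now known to grow polynomially [16, 17]. Eskenazis and Ivanisvili [18] combined such inequalities with thresholding to learn bounded low-degree polynomials from $O(\log d)$ samples, and lower bounds appear in [19]. Our second estimator follows their idea. Learning of Lipschitz functions for the Euclidean norm is studied in [20]. We are not aware of an earlier minimax result for entropy under Assumption 1 that is uniform in $d$.

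## 3. Walsh Series Based Entropy Estimation

Fix $C_1\in(0,1)$ and $A\ge1$, and let $0<L\le A$. **Throughout, $c$ and $C$ denote positive constants that depend only on $C_1$ and $A$.** They may change from line to line.

Let $\mathcal P$ be the class of densities satisfying Assumption 1, and define
$$R(N,d,L)=\inf_{\widehat H}\sup_{p\in\mathcal P}\big(\mathbb E(\widehat H-H(p))^2\big)^{1/2},\qquad n=\max\{NL^2,3\}.$$
The number $n$ acts as an effective sample size. Restricting $\mathcal P$ to differentiable densities does not change $R$ (see A.1).

We use four disjoint subsamples of size $N_0=\lfloor N/4\rfloor$, with empirical measures $P_0,\dots,P_3$. Every $p\in\mathcal P$ has $-L^2\le H(p)\le0$, and all estimates are clipped to this interval.

### 3.1. Walsh Approximation

Let $r_{j,i}(x)=\pm1$ according as the $i$-th binary digit of $x_j$ is $0$ or $1$. For finite $S\subset\{1,\dots,d\}\times\{1,2,\dots\}$, put
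$$\chi_S=\prod_{(j,i)\in S}r_{j,i},\qquad \hat f(S)=\int f\chi_S .$$
The functions $\chi_S$ form an orthonormal basis of $L^2(\mathcal Q)$. For integers $\ell\ge0$ and $K\ge1$, define
$$w_\ell(S)=\sum_{(j,i)\in S}(i-\ell)_+,\qquad \Pi_{\ell,K}f=\sum_{w_\ell(S)\le K}\hat f(S)\chi_S .$$
The last sum is finite, so $\Pi_{\ell,K}$ also acts on signed measures.

**Proposition 1.** *For every $d$ and every Lipschitz function $f$ on $\mathcal Q$,*
$$\|f-\Pi_{\ell,K}f\|_2\le \frac{7\operatorname{Lip}(f)}{2^\ell K}.$$

The proof is in A.2. The usual argument through total influence gives only $K^{-1/2}$ in place of $K^{-1}$. The improved power produces the factors $d^{-2}$ and $(\log N)^{-2}$ in our rates.

### 3.2. Corrected Estimator

Let $\kappa$ be a large constant, chosen in A.4, and suppose $n\ge\kappa^d$. Let $\ell\ge0$ be the largest integer with $\kappa^d2^{(2d+8)\ell}\le n$. Put $\delta=2^{-\ell}$, and abbreviate $\Pi_{i,d}$ to $\Pi_i$.

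Fix a sequence that is dense in $\mathcal P$ for the uniform norm. The pilot $q$ is its first member satisfying
$$\|\Pi_{2\ell}(q-P_0)\|_\infty\le 2L\delta^2/d,\tag{2}$$
with $q\equiv1$ if there is none. Writing $\nu_i=P_i-q\,dx$, set
$$T_2=\int\frac{\Pi_{4\ell}\nu_1}{q}\,d\nu_2,\qquad T_3=\int\frac{(\Pi_{3\ell}\nu_1)(\Pi_{3\ell}\nu_2)}{q^2}\,d\nu_3,$$
$$\widehat H_{\rm cor}=-\int\log q\,dP_1-\frac{T_2}2+\frac{T_3}6 .$$

**Theorem 1.** *If $d\le\log n$, then*
$$cL^2\Big(n^{-1/2}+\frac{n^{-4/(d+4)}}{d^2}\Big)\le R(N,d,L)\le CL^2\Big(n^{-1/2}+\frac{n^{-4/(d+4)}}{d^2}\Big).$$
*The upper bound is attained by $\widehat H_{\rm cor}$ when $n\ge\kappa^d$, and otherwise by the estimator of Section 3.3.*

*Proof.* We outline the argument; the details are in A.4 and A.5.

1. With high probability, $\|p-q\|_\infty\le CL\delta^2$ and $\|p-q\|_2\le CL\delta^2/d$. The fourth-order Taylor remainder of $H$ around $q$ is then at most $CL^2\delta^8/d^2$.
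2. Since $q$ is Lipschitz, the biases of $T_2$ and $T_3$ are bounded by products of two approximation errors. Proposition 1 shows that both are at most $CL^2\delta^8/d^2$.
3. The range of $\Pi_i$ has dimension at most $6^d2^{id}$. This costs a factor exponential in $d$ in the variance. The factor $\kappa^d$ absorbs it and changes $\delta$ only by a constant.
4. For the lower bound, perturb the uniform density by randomly signed bumps on cells of side $h$. Their typical height is of order $Lh/d$. ∎

### 3.3. Thresholded Estimator

Define
$$m=\log\Big(2+\frac n{\log(2d)}\Big),\qquad \Lambda=\log\big(2+\min\{m,\,d/m\}\big).$$
Let $c_0$ be a small constant and $m_0$ a large one, both chosen in A.3. If $m<m_0$, set $\widehat H_{\rm thr}=0$. Otherwise put
$$K=\lfloor c_0m/\Lambda\rfloor,\qquad D_K=\big(e(1+d/K)\big)^K,\qquad \tau^2=\frac{2\log(2K^4D_K)}{N_0}.$$
With $\theta_S=\int\chi_S\,dP_0$, let $q$ be the function
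$$1+\sum_{0<w_0(S)\le K}\theta_S\mathbf 1\{|\theta_S|>2\tau\}\chi_S,$$
clipped pointwise to $[\max\{C_1,1-L\},\,1+L]$. The estimator is
$$\widehat H_{\rm thr}=-\int\log q\,dP_1+\int q\,dx-1 .$$

**Theorem 2.** *For all $N$ and $d$,*
$$\sup_{p\in\mathcal P}\big(\mathbb E(\widehat H_{\rm thr}-H(p))^2\big)^{1/2}\le CL^2\frac{\Lambda^2}{m^2}.$$
*If $d>\log n$, then also $R(N,d,L)\ge cL^2/m^2$.*

*Proof.* The details are in A.3 and A.5.

1. Given $q$, the bias is at most $\|p-q\|_2^2/C_1$ and the variance is at most $CL^2/N$.
2. By Proposition 1, the coefficients with $w_0(S)>K$ contribute at most $49L^2/K^2$ to $\|p-q\|_2^2$.
3. The other coefficients contribute at most $CL^2/K^2$. For $d<m^2$ this follows by counting them. For $d\ge m^2$ it follows from a Bohnenblust–Hille type inequality.
4. For the lower bound, let about $m$ coordinates select a cell. In each cell, perturb the density along one unknown coordinate. ∎

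The factor $\Lambda$ is bounded when $d=O(\log n)$, so the two theorems give the exact order of $R$ in that range. They also determine when consistent estimation is possible.

**Corollary 1.** *Fix $L$, and let $d=d_N$. Then $R(N,d_N,L)\to0$ if and only if $\log d_N=o(N)$. If $\log d_N\le N^\beta$ with $0<\beta<1$, then $R=O\big((\log\log N/\log N)^2\big)$.*

*Proof.* The condition $\log d_N=o(N)$ is equivalent to $m\to\infty$, and $\Lambda\le\log(2+m)$. If the condition fails, then along a subsequence $m$ is bounded and $d_N>\log n$, so the lower bound of Theorem 2 applies. If $\log d_N\le N^\beta$, then $m$ is of order $\log N$. ∎

### 3.4. Estimating Entropy after Uniformization

Either estimator can replace $\widehat H_{\rm tKL}$ in the procedure of [1]. Let $F$ be a diffeomorphism onto the open cube, trained on separate data and regarded as fixed. Put $Y=\log|\det\nabla F(X)|$.

**Corollary 2.** *If the density $p$ of $F(X)$ belongs to $\mathcal P$ and $\mathbb EY^2<\infty$, then the entropy of $X$ can be estimated with RMSE at most $(\operatorname{Var}Y/N)^{1/2}$ plus the applicable upper bound of Theorem 1 or 2.*

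*Proof.* The entropy of $X$ is $H(p)-\mathbb EY$. Estimate $\mathbb EY$ by the sample mean and use the triangle inequality. ∎

## 4. An Illustrating Example

A sharper analysis of $\widehat H_{\rm tKL}$ could not yield Corollary 1, as a linear density shows.

**Proposition 2.** *Fix $0<\theta\le\min\{L,1-C_1\}$ and let $p(x)=1+\theta(x_1-\frac12)$. If $N\to\infty$ and $d/\log N\to\infty$, then $\mathbb E\widehat H_{\rm tKL}\to0$ for every choice of $k<N$, although $H(p)\le-\theta^2/36$.*

*Proof.* The probability mass of $B_1$ has the $\mathrm{Beta}(k,N-k)$ distribution. Hence $\mathbb E\widehat H_{\rm tKL}=-\mathbb E\log\bar p$, where $\bar p$ is the average of $p$ over $B_1$.

Fix $t\in(\frac12,1)$. Coordinates $2,\dots,d$ are independent and uniform. So the probability that another sample lies within distance $t$ of $X^{(1)}$ is at most $N(1-(1-t)^2)^{d-1}$, which tends to zero. Outside this event, the first side of $B_1$ contains $[1-t,t]$, and so $|\bar p-1|\le1-t$. Thus $\bar p\to1$ in probability, and bounded convergence applies. The bound on $H(p)$ follows from (3) below. ∎

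## 5. Conclusion

Under the assumption used for (1), entropy can be estimated consistently in any dimension that is subexponential in the sample size. The minimax RMSE is determined up to constants for $d=O(\log n)$. For larger $d$, our bounds differ by the factor $\Lambda^2=O((\log\log n)^2)$, and we have not closed this gap.

The results concern statistical accuracy only. The estimators require $C_1$ and $L$, and we do not claim that they are computationally efficient. Practical versions remain to be developed.

## Appendix A. Proofs of Theorem 1 and Theorem 2

### A.1. Definitions and basic facts

Every $p\in\mathcal P$ takes the value $1$ somewhere, so $|p-1|\le L$. Integrating
$$\frac{(t-1)^2}{2\max\{t,1\}}\le t\log t-t+1\le(t-1)^2$$
gives
$$\frac{\|p-1\|_2^2}{2\|p\|_\infty}\le -H(p)\le\|p-1\|_2^2\le L^2.\tag{3}$$

Smooth densities are dense in $\mathcal P$ for the uniform norm. To see this, extend $p$ by reflection across the faces and convolve with a product of even mollifiers. This preserves the mass on $\mathcal Q$, the lower bound and the Lipschitz bound. The risk of a clipped estimator is continuous under uniform convergence of $p$. Hence $R$ is unchanged if only smooth densities are allowed.

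A *cell of level $i$* is a dyadic cube of side $2^{-i}$. We put $\Delta_{j,i}f(x)=\frac12(f(x)-f(x'))$, where $x'$ is obtained by flipping the $i$-th digit of $x_j$. Thus $\Delta_{j,i}\chi_S=\mathbf 1\{(j,i)\in S\}\chi_S$. We use the same notation on finite cubes $\{\pm1\}^V$ with the uniform measure.

We use Bonami's hypercontractive inequality [21, Chapter 9]: for $h:\{\pm1\}^V\to\mathbb R$ and $1\le\alpha\le2$,
$$\sum_U(\alpha-1)^{|U|}\hat h(U)^2\le\|h\|_\alpha^2.\tag{4}$$

### A.2. Preliminary lemmas

**Lemma 1 (oscillation inequality).** *Let $f$ be Lipschitz on $\mathcal Q$. Let $\omega_j(x)$ be the maximum minus the minimum of $f$ on the line through $x$ parallel to the $j$-th axis. Then*
$$\Big\|\sum_{j=1}^d\omega_j\Big\|_2\le\sqrt{11}\,\operatorname{Lip}(f).$$

*Proof.* Assume $\operatorname{Lip}(f)=1$. Then $0\le\omega_j\le1$, $\operatorname{Lip}(\omega_j)\le2$, and $\omega_j$ does not depend on $x_j$. By Rademacher's theorem, almost everywhere
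$$\sum_j|\partial_jf|\le1,\qquad \sum_j|\partial_j\omega_l|\le2\quad\text{for each }l.$$
Since $\omega_j\le\int_0^1|\partial_jf|\,dx_j$, we have
$$\sum_j\int\omega_j^2\le\sum_j\int\omega_j\le1 .$$

Fix $j\ne l$ and all coordinates except $x_j,x_l$. Let $E$ denote integration over this square. On the square, $\omega_l$ is a function of $x_j$ alone. Call its minimum $a$ and its maximum $b$.

Suppose first that $\max\omega_j\le b$ on the square. Then
$$E[\omega_j\omega_l]\le a\,E\omega_j+(b-a)E\omega_j\le a\,E|\partial_jf|+(b^2-a^2).$$
The first term is at most $E[\omega_l|\partial_jf|]$. The second is the oscillation of $\omega_l^2$ in $x_j$, so it is at most $2E[\omega_l|\partial_j\omega_l|]$. Therefore
$$E[\omega_j\omega_l]\le E\,Z_{jl},\qquad\text{where } Z_{jl}=\omega_l\big(|\partial_jf|+2|\partial_j\omega_l|\big).$$
If $\max\omega_j>b$, the same argument with $j$ and $l$ exchanged gives $E[\omega_j\omega_l]\le E\,Z_{lj}$.

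Integrating over the remaining coordinates gives $\int\omega_j\omega_l\le\int(Z_{jl}+Z_{lj})$. Finally $\sum_jZ_{jl}\le5\omega_l$, so $\sum_{j\ne l}\int\omega_j\omega_l\le10$. Adding the diagonal terms proves the lemma. ∎

*Proof of Proposition 1.* Flipping digit $i$ of a coordinate keeps $x$ in its cell of level $i-1$. Apply Lemma 1, rescaled, in each such cell. This gives
$$\Big\|\sum_j|\Delta_{j,i}f|\Big\|_2\le\sqrt{11}\,2^{-i}\operatorname{Lip}(f).\tag{5}$$
The series $\sum_{i>\ell}(i-\ell)\sum_j\Delta_{j,i}f$ therefore converges in $L^2$, and its norm is at most $2\sqrt{11}\,2^{-\ell}\operatorname{Lip}(f)$. Its Walsh coefficients are $w_\ell(S)\hat f(S)$. By Parseval's identity,
$$K^2\sum_{w_\ell(S)>K}\hat f(S)^2\le44\cdot4^{-\ell}\operatorname{Lip}(f)^2.\qquad∎$$

**Lemma 2.** *At most $D_K=(e(1+d/K))^K$ sets $S$ use only digits $i>\ell$ and satisfy $w_\ell(S)\le K$.*

*Proof.* For $0<t<1$, their number is at most
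$$t^{-K}\prod_{i\ge1}(1+t^i)^d\le t^{-K}e^{dt/(1-t)}.$$
Take $t=K/(K+d)$. ∎

The next lemma uses the random splitting and mixed norm arguments of [14, 15, 17]. We give a proof because we need it for the low-degree part of a function whose degree is unrestricted.

**Lemma 3.** *For $f:\{\pm1\}^V\to\mathbb R$, put $G_f=|f|+\sum_{v\in V}|\Delta_vf|$. There are universal constants $c_*,C_*>0$ with the following property. For every $K\ge1$ there is $\alpha\in[1,2-c_*/K]$ such that, for all $V$ and $f$,*
$$\Big(\sum_{|S|\le K}|\hat f(S)|^\alpha\Big)^{1/\alpha}\le C_*K^5\|G_f\|_2 .$$

*Proof.* Define
$$K_0=1,\qquad \rho_i=\lfloor\sqrt{K_i}/2\rfloor,\qquad K_{i+1}=2(K_i-\rho_i),\qquad \frac1{\alpha_i}=\frac12+2^{-i-2}.$$
Then $\frac32K_i\le K_{i+1}\le2K_i$. The product $\prod_i(1-\rho_i/K_i)$ is therefore positive, and $c'2^i\le K_i\le2^i$ for a universal $c'>0$. Also $2-\alpha_i\ge2^{-i-1}$. It suffices to prove
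$$\Big(\sum_{|S|\le K_i}|\hat f(S)|^{\alpha_i}\Big)^{1/\alpha_i}\le20^i\|G_f\|_2\tag{6}$$
and then take the least $i$ with $K_i\ge K$.

For $i=0$, (6) follows from $\sum_{|S|\le1}|\hat f(S)|\le\|G_f\|_1$. Assume (6) for $i$, and write $\alpha=\alpha_i$.

*A fixed splitting.* Let $W\subset V$. Consider the array $a_{T,U}=\hat f(T\cup U)$, where $T\subset W$, $U\subset V\setminus W$ and $|T|,|U|\le K_i$. Let $f_z$ be the restriction of $f$ obtained by fixing the variables outside $W$ to $z$.

Apply (4) to $z\mapsto\widehat{f_z}(T)$. With $t=2^{-i-1}\le\frac12$, we have
$$(\alpha-1)^{-K_i/2}\le\Big(\frac{1+t}{1-t}\Big)^{1/(4t)}\le\sqrt3,$$
and hence $\|a_{T,\cdot}\|_2^\alpha\le3^{\alpha/2}\,\mathbb E_z|\widehat{f_z}(T)|^\alpha$. Sum over $T$ and apply (6) to $f_z$. Since $G_{f_z}\le G_f(\cdot,z)$, Jensen's inequality gives
$$\Big(\sum_T\|a_{T,\cdot}\|_2^\alpha\Big)^{1/\alpha}\le\sqrt3\cdot20^i\|G_f\|_2 .$$
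The same bound holds with $T$ and $U$ exchanged. Since $1/\alpha_{i+1}=1/(2\alpha)+1/4$, Hölder's and Minkowski's inequalities give
$$\|a\|_{\alpha_{i+1}}^2\le\Big(\sum_T\|a_{T,\cdot}\|_2^\alpha\Big)^{1/\alpha}\Big(\sum_T\|a_{T,\cdot}\|_\alpha^2\Big)^{1/2}\le\Big(\sum_T\|a_{T,\cdot}\|_2^\alpha\Big)^{1/\alpha}\Big(\sum_U\|a_{\cdot,U}\|_2^\alpha\Big)^{1/\alpha}.$$
Thus $\|a\|_{\alpha_{i+1}}\le\sqrt3\cdot20^i\|G_f\|_2$.

*A random splitting.* Choose $W$ uniformly at random, and put $s=K_{i+1}$. A given set $S$ with $|S|\le s$ occurs in the array with probability at least $\mathbb P(|\xi-s/2|\le\rho_i)$, where $\xi\sim\mathrm{Bin}(s,\frac12)$.

By Chebyshev's inequality, a set of at most $2\sqrt s+1\le4\sqrt{K_i}$ values of $\xi$ carries probability at least $3/4$. The $2\rho_i+1\ge\sqrt{K_i}/2$ central values are the most likely ones, so they carry probability at least $3/32>1/11$. Averaging $\|a\|_{\alpha_{i+1}}^{\alpha_{i+1}}$ over $W$ proves (6) for $i+1$, because $11\sqrt3<20$. ∎

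**Lemma 4.** *For $p\in\mathcal P$ and $0<t\le1$,*
$$\sum_{0<w_0(S)\le K}\min\{\hat p(S)^2,t^2L^2\}\le CL^2\min\{t^2D_K,\;K^{10}t^{c_*/K}\}.$$

*Proof.* The first bound follows from Lemma 2. For the second, let $f$ be the conditional expectation of $p-1$ given the first $K$ digits of every coordinate. By (5) and Jensen's inequality, $\|G_f\|_2\le(1+\sqrt{11})L$. Every $S$ in the sum uses only these digits and has $|S|\le K$. Now apply Lemma 3 together with $\min\{a^2,b^2\}\le|a|^\alpha|b|^{2-\alpha}$. ∎

### A.3. Proof of the upper bound for the thresholded estimator

If $m<m_0$, the claim follows from (3). Let $m\ge m_0$. We take $c_0\le\frac12$, so that $K\le m$. We then take $m_0$ large enough that $K\ge1$, $n=NL^2$ and $N\ge4$.

Let $\mathcal E$ be the event that $|\theta_S-\hat p(S)|\le\tau$ whenever $w_0(S)\le K$. By Hoeffding's inequality and Lemma 2, $\mathbb P(\mathcal E^c)\le K^{-4}$.

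On $\mathcal E$, a retained coefficient has error at most $\tau<|\hat p(S)|$, and a discarded one has error $|\hat p(S)|\le3\tau$. Clipping does not increase $|q-p|$. Put $t=3\tau/L$. Proposition 1 gives, on $\mathcal E$,
$$\|q-p\|_2^2\le\frac{49L^2}{K^2}+\sum_{0<w_0(S)\le K}\min\{\hat p(S)^2,t^2L^2\}.$$
For $m_0$ large,
$$t^2\le \frac{CK\log(2d)}n\le\frac{Cm}{e^m-2}\le e^{-m/2}.$$
We apply Lemma 4 in two cases.

*Case $d\ge m^2$.* Here $\Lambda=\log(2+m)$. If $c_0\le c_*/48$, then
$$K^{10}t^{c_*/K}\le K^{10}(2+m)^{-c_*/(4c_0)}\le K^{-2}.$$

*Case $d<m^2$.* Here $\Lambda=\log(2+d/m)$. The expression $D_K$ increases with the real variable $K$. At $K'=c_0m/\Lambda$ we have $1+d/K'\le e^\Lambda\Lambda/c_0$. Hence, for $c_0$ small,
$$\log D_K\le\frac{c_0m}\Lambda\Big(1+2\Lambda+\log\frac1{c_0}\Big)\le\frac m4 .$$
So $t^2D_K\le e^{-m/4}\le K^{-2}$ for $m_0$ large.

In both cases, $\|q-p\|_2^2\le CL^2/K^2$ on $\mathcal E$. Given $P_0$, the bias of the unclipped estimator satisfies
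$$0\le\int\Big(p\log\frac pq-p+q\Big)\le\int\frac{(p-q)^2}q .$$
Its variance is at most $CL^2/N=CL^4/n$, because $|\log q|\le L/C_1$. On $\mathcal E^c$, the clipped estimator has error at most $L^2$. The mean squared error is therefore at most $CL^4(K^{-4}+n^{-1})$. Since $n\ge ce^m$ and $K\ge cm/\Lambda$, the upper bound of Theorem 2 follows. ∎

### A.4. Proof of the upper bound for the corrected estimator

First suppose $e^d\le n<\kappa^d$. Then $m\ge c\log n\ge cd$, so $\Lambda\le C$. By A.3, $\widehat H_{\rm thr}$ has RMSE at most $CL^2/d^2$. This is the bound of Theorem 1, because $n^{-4/(d+4)}\ge\kappa^{-4}$.

Now let $n\ge\kappa^d$, with $\kappa\ge4A^2$. Then $n=NL^2$ and $N\ge4$. The definition of $\ell$ gives
$$n\ge\kappa^d\delta^{-2d-8},\qquad \delta^8\le2^8\kappa^4n^{-4/(d+4)}.\tag{7}$$
The constants below do not depend on $\kappa$ until the second inequality is used in the last line.

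Put $D=6^d\ge D_d$ and $M_i=2^{id}$. Let $\mathcal S_i$ be the family of sets $S$ that use only digits above $i$ and satisfy $w_i(S)\le d$. By Lemma 2, $|\mathcal S_i|\le D$. The kernel of $\Pi_i$ is
$$M_i\,\mathbf 1\{x,y\text{ lie in the same cell of level }i\}\sum_{S\in\mathcal S_i}\chi_S(x)\chi_S(y).\tag{8}$$

*The pilot.* Let $\mathcal E=\{\|\Pi_{2\ell}(P_0-p)\|_\infty\le L\delta^2/d\}$. Consider the functions $M_{2\ell}\mathbf 1_B\chi_S$, where $B$ is a cell of level $2\ell$ and $S\in\mathcal S_{2\ell}$. By (8), $\mathcal E$ holds if all their empirical means are within $L\delta^2/(dD)$ of their expectations.

Each function is bounded by $M_{2\ell}=\delta^{-2d}$ and has second moment at most $(1+A)M_{2\ell}$. Bernstein's inequality and (7) give
$$\mathbb P(\mathcal E^c)\le2D\delta^{-2d}\exp\Big(-\frac{cn\delta^{2d+4}}{d^2D^2}\Big)\le2D\delta^{-2d}e^{-20d\delta^{-4}}\le\frac{\delta^{16}}{d^4},\tag{9}$$
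provided $c\kappa^d\ge20d^3D^2$. We fix $\kappa$ so that this inequality and $\kappa^d\ge d^4D^4$ hold for all $d\ge1$.

On $\mathcal E$, some member of the dense sequence satisfies (2). Put $\eta=p-q$. Then $\int\eta=0$, $\operatorname{Lip}(\eta)\le2L$ and $\|\Pi_{2\ell}\eta\|_\infty\le3L\delta^2/d$. The functions $\eta$ and $\Pi_{2\ell}\eta$ have the same averages on cells of side $\delta^2$. Together with Proposition 1, this gives
$$\|\eta\|_\infty\le5L\delta^2,\qquad\|\eta\|_2\le17L\delta^2/d .$$
Since $q\in\mathcal P$, we also have
$$\operatorname{Lip}(\eta/q)\le CL,\qquad\operatorname{Lip}(\eta^2/q^2)\le CL^2\delta^2 .$$
From now on we condition on $P_0$ and assume $\mathcal E$.

*Bias.* Taylor's formula for $-t\log t$ gives
$$H(p)=-\int p\log q-\frac12\int\frac{\eta^2}q+\frac16\int\frac{\eta^3}{q^2}+\mathrm{Rem},$$
where $|\mathrm{Rem}|\le C\|\eta\|_\infty^2\|\eta\|_2^2\le CL^2\delta^8/d^2$. The first term is estimated without bias.

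For the second term, orthogonality and Proposition 1 give
$$\Big|\mathbb ET_2-\int\frac{\eta^2}q\Big|=\big|\big\langle(I-\Pi_{4\ell})\eta,\,(I-\Pi_{4\ell})(\eta/q)\big\rangle\big|\le\frac{CL^2\delta^8}{d^2}.$$

For the third, put $\zeta=(I-\Pi_{3\ell})\eta$, so that $\|\zeta\|_2\le14L\delta^3/d$. Since $\mathbb ET_3=\int(\eta-\zeta)^2\eta/q^2$,
$$\Big|\mathbb ET_3-\int\frac{\eta^3}{q^2}\Big|\le2\big|\big\langle\zeta,(I-\Pi_{3\ell})(\eta^2/q^2)\big\rangle\big|+C\|\eta\|_\infty\|\zeta\|_2^2\le\frac{CL^3\delta^8}{d^2}.$$

*Variance.* The linear term has variance at most $CL^2/N=CL^4/n$.

For $r=2,3$, write $T_r=\int h\,d\nu_1\cdots d\nu_r$. Put $M=\delta^{-4d}$ if $r=2$, and $M=\delta^{-3d}$ if $r=3$. By (8), $|h|\le C(DM)^{r-1}$, and $h$ vanishes unless all its arguments lie in one cell of volume $1/M$.

Substituting $\nu_i=\eta\,dx+(P_i-p\,dx)$ gives
$$T_r-\mathbb ET_r=\sum_{\emptyset\ne U\subset\{1,\dots,r\}}\int h_U\prod_{i\in U}d(P_i-p\,dx),$$
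where $h_U$ is $h$ integrated against $\eta$ in the variables outside $U$.

Let $s=|U|$. Then $|h_U|\le CD^2M^{s-1}L^{r-s}$, and the support of $h_U$ has measure at most $M^{1-s}$. The subsamples are independent, so the term indexed by $U$ has second moment at most $((1+A)/N_0)^s\|h_U\|_2^2$. Hence
$$\operatorname{Var}T_r\le CD^4L^{2r}\sum_{s=1}^r\frac{M^{s-1}}{n^s}.$$
By (7), every summand with $s\ge2$ is at most $\kappa^{-d}\delta^{16}$. The same holds for $s=1$ when $d\ge4$. When $d\le3$, $D$ is bounded. Therefore
$$\operatorname{Var}T_r\le CL^4\Big(\frac1n+\frac{\delta^{16}}{d^4}\Big).$$

On $\mathcal E^c$, the clipped estimator has error at most $L^2$. Combining the bias and variance bounds with (9), the RMSE is at most $CL^2(n^{-1/2}+\delta^8/d^2)$. The second inequality in (7) completes the proof. ∎

### A.5. Proof of the lower bounds

We use the second moment method for mixtures, as in [8, 22]. Let $p_0\in\mathcal P$, and take a prior on densities $p\in\mathcal P$ with $H(p)\le H(p_0)-\varepsilon$. Let $\mathcal L$ be the likelihood ratio of the resulting mixture with respect to $p_0^{\otimes N}$. Then
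$$\mathbb E_0\mathcal L^2\le e\quad\Longrightarrow\quad R(N,d,L)\ge\varepsilon/3.\tag{10}$$
Indeed, suppose an estimator has worst-case RMSE $\rho$. Its mean under the mixture is at most $H(p_0)-\varepsilon+\rho$. By the Cauchy–Schwarz inequality, this mean is at least $H(p_0)-\sqrt e\,\rho$.

Put $\lambda=\min\{L,1-C_1\}$. Then $\lambda\ge cL$ and $N\lambda^2\le n$.

*The parametric term.* For $0\le\theta\le\lambda$, let $p_\theta=1+\theta(x_1-\frac12)$. Then
$$-\frac d{d\theta}H(p_\theta)=\int_{-1/2}^{1/2}u\log(1+\theta u)\,du\ge\frac\theta{18}.$$
Take $\theta_0=\lambda/2$ and $\theta_1=\theta_0+\lambda/(2\sqrt n)$. The $\chi^2$ divergence for one observation is at most $\lambda^2/n\le1/N$. So (10) gives $R\ge cL^2n^{-1/2}$.

*A family of perturbations.* Let $1\le a\le d$ and $b\ge1$ be integers, and put
$$M=b^a,\qquad J=d-a+1,\qquad\gamma=\frac{\lambda^2}{128a^2b^2}.$$
We claim that
$$M\big(\cosh(N\gamma/M)-1\big)\le J\quad\Longrightarrow\quad R(N,d,L)\ge\gamma/12.\tag{11}$$

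Divide $\mathcal Q$ into $M$ boxes $B=B'\times[0,1]^{d-a}$, where $B'$ is an $a$-dimensional cube of side $1/b$. Let $z_B$ be the center of $B$. Let $\varrho_B(x)$ be the $\ell_\infty$ distance from $(x_1,\dots,x_a)$ to $\partial B'$. For $a\le j\le d$, define
$$g_{B,j}(x)=\lambda\,\mathbf 1_B(x)\operatorname{median}\{-\varrho_B(x),\ x_j-z_{B,j},\ \varrho_B(x)\}.$$
This function is $\lambda$-Lipschitz, is bounded by $\lambda/2$, and vanishes where boxes meet. Under reflection of $B$ in a single coordinate, it is odd for coordinate $j$ and even for the others. The $g_{B,j}$ are therefore orthogonal and have mean zero.

Let $t=1/(8ab)$. Each of the sets $\{\varrho_B\le t\}$ and $\{|x_j-z_{B,j}|\le t\}$ occupies at most a quarter of $B$. Hence $\|g_{B,j}\|_2^2\ge\lambda^2t^2/(2M)=\gamma/M$. Scale each $g_{B,j}$ down so that equality holds.

Choose signs $\sigma_B$ and indices $j_B\in\{a,\dots,d\}$ independently and uniformly. Set
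$$p=1+\sum_B\sigma_Bg_{B,j_B},\qquad p_0\equiv1 .$$
Then $p\in\mathcal P$, and $H(p)\le-\gamma/4$ by (3). With primes denoting an independent copy,
$$\mathbb E_0\mathcal L^2=\mathbb E\Big(1+\frac\gamma M\sum_B\sigma_B\sigma'_B\mathbf 1\{j_B=j'_B\}\Big)^N\le\Big(1+\frac{\cosh(N\gamma/M)-1}J\Big)^M\le e .$$
Now (10) gives (11).

*Lower bound of Theorem 1.* Take $a=d$ and $b=\lceil n^{2/(d+4)}\rceil$. Then $N\gamma\le n/b^2\le\sqrt M$. Since $\cosh u-1\le u^2$ for $0\le u\le1$, the condition in (11) holds. Thus $R\ge cL^2d^{-2}n^{-4/(d+4)}$. Together with the parametric term, this is the stated bound.

*Lower bound of Theorem 2.* Let $d>\log n$. Then $d\ge2$ and $m\le2d$. Take
$$a=\min\{\lceil m\rceil,\lceil d/2\rceil\},\qquad b=\lceil e^8\rceil,$$
so that $m/4\le a\le3m$ and $J\ge d/2$.

Put $v=n/\log(2d)$ and $u=\log(2d)/128$. Then $M\ge e^{2m}=(2+v)^2$ and $N\gamma/M\le(v/M)u$. For $0\le y\le1$ we have $\cosh(yu)-1\le y^2(\cosh u-1)$. Therefore
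$$M\big(\cosh(N\gamma/M)-1\big)\le\frac{v^2}M(\cosh u-1)\le(2d)^{1/128}-1\le J .$$
By (11), $R(N,d,L)\ge cL^2/m^2$. ∎
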